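# The Chasles Barrier: Time-Ordered Exponential SDE Solvers with Exact Stage Noise Stop at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage sampler for a diffusion model must decide which noise each stage receives. The SEEDS solvers of Gonzalez et al. use the Chasles rule: a stage gets exactly the noise that the SDE has accumulated by the time of that stage. They were shown to have weak order one. We determine how far this rule can go. For smooth networks with bounded derivatives, SEEDS-2 and SEEDS-3 converge in total variation with order two. No explicit Runge–Kutta solver with Chasles noise, time-ordered stages and smooth coefficients does better on a smooth schedule, whatever its number of stages. This lower bound holds for the exact score of *every* compactly supported data distribution other than a point mass, for almost every centre of the initial noise, even if the solver is tuned to the data. In the data prediction mode we also prove a non-asymptotic worst-case bound $N^{-2}/\mathrm{polylog}\,N$ for solvers with $N$ evaluations and bounded weight sums, including multistep and randomized ones. Finally, changing one Gaussian vector in one line of SEEDS-3 gives order three when the network is also a gradient, with no extra evaluation or random draw.

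## 1 Introduction

Diffusion models generate data by simulating a reverse-time SDE whose drift contains a trained network [2]. The cost of a sampler is its number of function evaluations (NFEs). Exponential Runge–Kutta methods reduced this cost for the probability flow ODE [3], and SEEDS [1] carried them over to the SDE. The new ingredient of SEEDS is its noise decomposition. The stochastic integral over a step is cut at the stage times by the Chasles rule, and each stage receives the pieces that precede it. Gonzalez et al. identify this decomposition as the reason for their results and find it best in an ablation. They prove weak order one for their multi-stage solvers and ask for solvers of weak order two.

Our objective is to find the best order that this decomposition permits. More stages give any order for ODEs. One could hope for the same here, especially since an exact score satisfies a differential equation that makes many error terms vanish.

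We make the following contributions: (a) we prove that explicit, time-ordered solvers with smooth coefficients and Chasles noise have order at most two on every compactly supported data distribution that is not a point mass, for almost every centre of the initial noise (Theorem 4.1); (b) in the data prediction mode, we prove the same barrier in the worst case, up to logarithms, for arbitrary grids and arbitrary bounded weight sums (Theorem 4.2); (c) we show that SEEDS-2 and SEEDS-3 attain order two in total variation for regular drifts, and that a one-line change to the noise of SEEDS-3 attains order three for regular gradient drifts (Theorem 4.3); (d) we show by examples that (a) fails for Gaussian data and for stages that are not time-ordered (Proposition 5.1).

The main difficulty is in (a). A violated order condition shows only that a solver fails on *some* equation. We have to exclude every cancellation along the trajectories of one given equation. We do this with the complex zeros of the Laplace transform of the data.

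## 2 Background on Diffusion SDEs

**The reverse SDE in signal-to-noise time.** Let $\mu$ be the data law on $\mathbb R^d$. After division by the signal scaling, the sample at noise level $\sigma$ is $\hat x\sim\mu*\mathcal N(0,\sigma^2I)$. Put $\tau=\sigma^{-2}$ and $Y=\tau\hat x$. On a finite interval $[\tau_0,\tau_*]$, the reverse SDE takes the stochastic localization form [12]
$$dY=\nabla u(\tau,Y)\,d\tau+dW,\qquad u=\log Z,\qquad Z(\tau,y)=\int e^{x\cdot y-\tau|x|^2/2}\,\mu(dx).\tag{1}$$
The drift $m=\nabla u$ is the ideal denoiser. Since $\partial_\tau Z+\frac12\Delta Z=0$, we have
$$\partial_\tau u=-\tfrac12(\Delta u+|\nabla u|^2),\tag{2}$$
and the transition density from $(\tau,z)$ to $(\tau',y)$ is
$$\frac{Z(\tau',y)}{Z(\tau,z)}\,\mathcal N(y;z,(\tau'-\tau)I).\tag{3}$$
If $\mu$ has compact support, the spatial derivatives of $u$ are cumulants of laws on that support. Hence they are bounded, and by (2) so are their time derivatives.

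**Prediction modes.** An exponential integrator first removes a linear part from the drift. For a positive affine function $q(\tau)$, set $V=Y/q$ and $dt=d\tau/q^2$. Then
$$dV=f(t,V)\,dt+dB,\qquad t\in[t_0,t_*],\tag{4}$$
where $B$ is a Brownian motion and $f(t,v)=q\,m(\tau,qv)-qq'v$. The choices $q=1$, $q=\tau$ and $q=1+\sigma_d^2\tau$ give the data prediction, noise prediction and EDM-preconditioned [4] modes of [1]. We call this $f$ the *exact drift*. Write $J=\nabla f$ and $\mathcal L=\partial_t+f\cdot\nabla+\frac12\Delta$. By (2), $m(\tau,Y)$ is a martingale, and hence so is $qm-q'Y$. An exact drift therefore satisfies
$$J=J^\top,\qquad \mathcal Lf=0.\tag{5}$$

**Regular drifts.** A trained network also gives an equation of the form (4). We call $f$ *regular* if it is smooth, its spatial derivatives of order at least one are bounded, and all its derivatives grow at most polynomially. Exact drifts of compactly supported or Gaussian data are regular.

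## 3 Chasles Solvers and Their Local Error

**The class of solvers.** Write $B_s$ for the Brownian increment over $[t,t+s]$. A step of size $h$ with $k$ stages is
$$U_i=V+B_{c_ih}+h\sum_{j<i}a_{ij}f_j,\qquad f_i=f(t+c_ih,U_i),\qquad V^+=V+B_h+h\sum_ib_if_i.\tag{6}$$
The term $B_{c_ih}$ is the Chasles rule. For a function $g$ on $[0,h]$, define the quadrature errors
$$Q[g]=h\sum_ib_ig(c_ih)-\int_0^hg,\qquad Q_i[g]=h\sum_{j<i}a_{ij}g(c_jh)-\int_0^{c_ih}g.$$

**Definition 3.1.** A *Chasles solver* is a scheme (6) whose real coefficients are smooth functions of $(t,h)$ up to $h=0$, such that:

1. the stages are time-ordered, $0=c_1\le\dots\le c_k\le1$;
2. the values of the coefficients at $h=0$, called the *limit tableau*, do not depend on $t$;
3. $Q$ and all the $Q_i$ vanish on $s\mapsto\kappa(t+s)$, for some smooth $\kappa>0$.

In an exponential integrator, $f$ is $\pm\kappa(t)$ times the network output. Condition 3 then says that constant outputs are integrated exactly.

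SEEDS-1, SEEDS-2 and SEEDS-3 are Chasles solvers. Their stage times divide the step equally in a smooth clock $\lambda(t)$ with $\lambda'>0$. SEEDS-2 has $b_1=0$. SEEDS-3, with the values $r_1=1/3$ and $r_2=2/3$ used in [1], has $b_2=0$, and its $Q$ and $Q_3$ also vanish on $\kappa\lambda$. These properties determine the solvers in every mode. The limit tableau of SEEDS-2 is the midpoint rule. That of SEEDS-3 is Heun's:
$$c=(0,\tfrac13,\tfrac23),\qquad a_{21}=\tfrac13,\quad a_{31}=0,\quad a_{32}=\tfrac23,\qquad b=(\tfrac14,0,\tfrac34).$$

**The sampling error.** A *schedule* is a smooth bijection $\vartheta:[0,1]\to[t_0,t_*]$ with $\vartheta'>0$. The solver takes $M$ steps on the grid $t_n=\vartheta(n/M)$. We write $\mathrm{err}_M(\pi)$ for the total variation distance between the laws of its output and of $V_{t_*}$, when both start from the law $\pi$.

**The local error.** From the limit tableau, define
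$$\delta=\sum_ib_ic_i-\tfrac12,\qquad\alpha=\tfrac12\Big(\sum_ib_ic_i^2-\tfrac13\Big),\qquad\gamma=\sum_ib_i\Big(\sum_ja_{ij}c_j-\tfrac12c_i^2\Big),$$
and
$$\nu=\int_0^1\Big(\sum_{i:\,c_i>s}b_i-(1-s)\Big)^2ds=\sum_{i,j}b_ib_j\min(c_i,c_j)-2\sum_ib_ic_i+\sum_ib_ic_i^2+\tfrac13.\tag{7}$$
The number $\nu$ is the variance of the quadrature error on a Brownian path. The nodes cut $[0,1]$ into at most $k+1$ intervals, and an interval of length $l$ contributes at least $l^3/12$. Thus
$$\nu\ge\frac1{12(k+1)^2}.\tag{8}$$
We also use the operators
$$\mathcal A\phi=\sum_{i,j,l}\partial_{jl}f_i\,\partial_{ijl}\phi,\quad\mathcal B\phi=\langle J^2,\nabla^2\phi\rangle,\quad\mathcal C\phi=\sum_{i,j,l}\partial_{jl}f_i\,J_{jl}\,\partial_i\phi,\quad\mathcal D\phi=\langle J,\nabla^2\phi\rangle.$$
A *test function* is a smooth function each of whose derivatives grows at most exponentially.

**Proposition 3.2.** *Let $f$ be regular and let $\phi$ be a test function. Let $e_h=\mathbb E\phi(V^+)-\mathbb E\phi(V_{t+h})$ be the error of one step of a Chasles solver from $(t,v)$. Put $p=1$ if $\delta\ne0$ and $p=2$ if $\delta=0$. Then $e_h=h^{p+1}\mathcal E\phi+O(h^{p+3/2})$ for a differential operator $\mathcal E$. If $f$ satisfies (5), then*
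$$\mathcal E=\begin{cases}\delta\,\big(\mathcal D-(\kappa'/\kappa)f\cdot\nabla\big),&p=1,\\[2pt] \alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C+w_0\,f\cdot\nabla+w_1\mathcal D+w_2\,Jf\cdot\nabla,&p=2,\end{cases}\tag{9}$$
*where the $w_i$ are smooth functions of $t$ and $\beta=\nu/2-2\alpha+\gamma$.*

Since $2\alpha+\beta-\gamma=\nu/2>0$, the numbers $\alpha,\beta,\gamma$ cannot all vanish.

## 4 The Barrier and How to Cross It

**A barrier on every bounded dataset.** Our main result is that this local defect survives in the output.

**Theorem 4.1.** *Let $\mu$ be compactly supported in $\mathbb R^d$ and not a point mass. Let $f$ be its exact drift in any mode. Fix a Chasles solver, a schedule and $\varsigma\ge0$, and let $p\in\{1,2\}$ be as in Proposition 3.2. Then, for Lebesgue-almost every $\eta\in\mathbb R^d$,*
$$\liminf_{M\to\infty}M^p\,\mathrm{err}_M\big(\mathcal N(\eta,\varsigma^2I)\big)>0.$$
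*For each such $\eta$, a single function in $C_c^\infty(\mathbb R^d)$ detects an error of this order.*

The solver and the schedule may depend on $\mu$.

There are two consequences for the usual centred Gaussian start. First, the case $\varsigma=0$ and Fatou's lemma give the same lower bound for the joint law of the initial noise and the output. Second, the noise prediction mode commutes with translations. In that mode, for a fixed solver, the bound therefore holds for the output law and almost every translate of $\mu$.

**Arbitrary grids and weights.** One might try to avoid Theorem 4.1 by letting the number of stages grow, reusing old evaluations, or randomizing the grid. Work in the data prediction mode with $d=1$, and choose units in which the final noise level is $1$. An *$N$-call solver* is a recursion
$$Y_i=W_{\tau_i}+\sum_{j<i}a_{ij}\,m(\tau_j,Y_j),\qquad Y_*=W_1+\sum_{j\le N}b_j\,m(\tau_j,Y_j),\tag{10}$$
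with $0\le\tau_1\le\dots\le\tau_N\le1$. The times and weights do not depend on $\mu$. They may be random, independently of $W$. The first state $W_{\tau_1}$ is the usual Gaussian start, and the target is $\mu*\mathcal N(0,1)$.

The solver is *$K$-bounded*, for $K\ge1$, if $\sum_j|b_j|\le K$ and $\sum_j|a_{ij}|\le K$ for all $i$. For example, data prediction SEEDS-1 is $1$-bounded. SDE-DPM-Solver++(2M) [3] is $(1+r)$-bounded when the ratios of consecutive log-SNR steps are at most $r$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every $K$-bounded $N$-call solver there is a two-point law $\mu$ on $[-1,1]$ such that*
$$\mathrm{TV}\big(\mathrm{law}(Y_*),\,\mu*\mathcal N(0,1)\big)\ge\frac{c}{N^2(K+\log N)^9}.$$
*Moreover, one of the first three moments of $Y_*$ is wrong by at least $cN^{-2}(K+\log N)^{-15/2}$.*

The midpoint rule on a uniform grid has moment errors $O(N^{-2})$, uniformly over laws on $[-1,1]$ (Appendix B.3). The moment bound is thus sharp up to logarithms.

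**Order three with three evaluations.** Keep all the coefficients of SEEDS-3, and change only the noise of its first inner stage.

> **Algorithm 1: SEEDS-3 with modified stage noise**
>
> Draw independent $z^1,z^2,z^3\sim\mathcal N(0,I)$.
>
> $z'\gets\frac1{16}\big[(8+\sqrt{62})\,z^1+(8-\sqrt{62})\,z^2-2z^3\big]$
>
> $U_2\gets V+\sqrt{c_2h}\,z'+ha_{21}f_1$
>
> $U_3\gets V+\sqrt{c_2h}\,z^1+\sqrt{(c_3-c_2)h}\,z^2+h(a_{31}f_1+a_{32}f_2)$
>
> $V^+\gets V+\sqrt{c_2h}\,z^1+\sqrt{(c_3-c_2)h}\,z^2+\sqrt{(1-c_3)h}\,z^3+h(b_1f_1+b_3f_3)$

In Algorithm 4 of [1], this replaces $z^1$ by $z'\approx0.992z^1+0.008z^2-0.125z^3$ in the line for $\mathbf u_1$, and nowhere else. The vector $z'$ is standard Gaussian, so the stage keeps its law. It is now slightly anticorrelated with noise from a later, disjoint time interval, which the Chasles rule forbids.

**Theorem 4.3.** *Let $f$ be regular, let $\pi$ be a nondegenerate Gaussian, and fix a schedule. Then SEEDS-2, SEEDS-3 and Algorithm 1 satisfy $\mathrm{err}_M(\pi)=O(M^{-2})$. If $\nabla f$ is symmetric, as it is for an exact drift, then Algorithm 1 satisfies $\mathrm{err}_M(\pi)=O(M^{-3})$.*

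**Comparison with existing results.** The closest barriers concern splitting methods. Sheng [6] and Suzuki [7] showed that positive coefficients limit the order to two. Alamo and Sanz-Serna [8] proved a weak order-two barrier for splitting integrators of general Itô systems. The positivity in (7) is an obstruction of the same kind, and $\nu$ is also the quantity behind the strong lower bound of Clark and Cameron [5]. The splitting barriers concern order on a general class of equations. Theorem 4.1 concerns each individual dataset.

For additive noise, Debrabant [9] obtains weak order three with four stages and notes that his order conditions require four. Laurent and Vilmart [10] derive order conditions for gradient drifts, where some error terms merge. Algorithm 1 uses such a merger. For smooth test functions, the order-two part of Theorem 4.3 is what standard order theory predicts. We include it, in total variation, to show that Theorem 4.1 is sharp.

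For diffusion models, upper bounds for higher-order stochastic samplers appear in [13, 14, 15]. Jiao et al. [16] prove a worst-case *strong* order-one lower bound for a specific higher-order solver. Xun and Price [17] prove oracle lower bounds in the dimension for inexact scores. Rejection-based samplers reach polylogarithmic cost in the accuracy [18], so a polynomial lower bound like ours has to be a statement about a class of solvers.

## 5 Ablation of the Hypotheses

A point mass must be excluded from Theorem 4.1, because its denoiser is constant and data prediction SEEDS-1 is then exact. The next result shows that neither compact support nor time ordering can simply be dropped.

**Proposition 5.1.** *Let $\pi$ be a nondegenerate Gaussian. With the exact drift in any mode, scheme (6) satisfies $\mathrm{err}_M(\pi)=O(M^{-3})$ in both of the following cases.*

1. *The data are Gaussian, and the coefficients are the constants $c=(0,\frac12)$, $a_{21}=\frac12$, $b=(0,1)$.*
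2. *The data are compactly supported, and the nonzero coefficients are given by*
$$c=(0,\tfrac13,1,\tfrac23),\quad a_{21}=\tfrac13,\quad a_{31}=1,\quad(a_{41},a_{42},a_{43})=(-\tfrac1{12},\tfrac56,-\tfrac1{12}),\quad b=(\tfrac14,0,0,\tfrac34).$$

In particular, an analysis on Gaussian data alone cannot reveal the barrier.

## 6 Conclusions

Within the class of Definition 3.1, the weak order of SEEDS improves from one to two and no further. A third stage raises the order on exact scores once its noise is allowed to violate the Chasles rule.

**Limitations.** The constant in Theorem 4.1 is not explicit, and we do not know whether its exceptional set of centres is empty. Theorem 4.2 assumes data prediction and bounded weight sums. The constants in Theorem 4.3 depend on the drift, the dimension and the final noise level. We report no experiments and make no claim about FID.

## Appendix A. Discussion

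**Does the Clark–Cameron theorem already limit these solvers to order one?** It is invoked for this purpose in [1, Appendix A], but it concerns the pathwise error. The unresolved part of the Brownian path contributes a centred error of size $\sqrt\nu\,h^{3/2}$ per step. Its effect on the law is through its variance $\nu h^3$. The same quantity therefore gives strong order one and weak order two.

**Why is Theorem 4.1 not immediate from Proposition 3.2?** The global error is an integral of local errors of both signs. A solver tuned to the data can use the schedule and the functions $w_0,w_1,w_2$ to try to cancel it. Appendix C shows that complete cancellation would force a differential identity for $\log Z$, which fails at a complex zero of $Z$.

## Appendix B. Error Expansions

### B.1 Preliminaries

Here $O(h^a)$ denotes a quantity whose $L^r$ norms, for all $r<\infty$, are at most $C_re^{C|v|}h^a$. The bound is uniform in $t$, and in $\phi$ ranging over test functions with common derivative bounds.

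For regular $f$, Grönwall's lemma gives two facts. The spatial derivatives of the flow of (4), and of its inverse, are bounded by deterministic constants. Also, the exact and numerical paths from $v$ are bounded by $C(1+|v|+\sup|B|)$. Hence, if $\phi$ is a test function, $\Phi(t,v)=\mathbb E[\phi(V_{t'})\mid V_t=v]$ is a test function uniformly in $t\le t'$, and it solves $\mathcal L\Phi=0$.

### B.2 Proof of Proposition 3.2

Let $X_s=V_{t+s}$ start from $v$, and put $F_s=f(t+s,X_s)$. Functions without arguments are evaluated at $(t,v)$.

Condition 3 gives $Q[1]=O(h^2)$ and $Q_i[1]=O(h^2)$. Since $F_s=f+JB_s+O(h)$,
$$Q[F]=JQ[B]+O(h^2),\qquad Q_i[F]=JQ_i[B]+O(h^2),$$
and these quantities are $O(h^{3/2})$. We have
$$U_i-X_{c_ih}=Q_i[F]+h\sum_ja_{ij}(f_j-F_{c_jh}).$$
By induction on $i$, this equals $Q_i[F]+O(h^{5/2})$. Therefore
$$V^+-X_h=Q[F]+h\sum_ib_i\,\nabla f(t+c_ih,X_{c_ih})\,Q_i[F]+O(h^{7/2}).\tag{11}$$

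By (7), the coordinates of $Q[B]$ are independent with variance $\nu h^3+O(h^4)$. Expanding $\phi$ around $X_h$ gives
$$e_h=Q[g]+h\sum_ib_i\,\mathbb E\big[G_i\cdot Q_i[F]\big]+\tfrac\nu2h^3\langle JJ^\top,\nabla^2\phi\rangle+O(h^{7/2}),\tag{12}$$
where
$$g(s)=\mathbb E[\nabla\phi(X_h)\cdot F_s],\qquad G_i=\nabla f(t+c_ih,X_{c_ih})^\top\nabla\phi(X_h).$$

**The first term.** Let $\psi(t+s,x)=\mathbb E[\nabla\phi(X_h)\mid X_s=x]$. Then $\mathcal L\psi=0$, and
$$g^{(j)}(s)=\mathbb E\,\mathcal L^j(\psi\cdot f)(t+s,X_s)=O(1).$$
The spatial derivatives of $\psi(t,\cdot)$ equal those of $\nabla\phi$ up to $O(h)$. Also $\mathcal L(\psi\cdot f)=\psi\cdot\mathcal Lf+\langle\nabla\psi,J\rangle$. Hence, up to $O(h)$,
$$g(0)=f\cdot\nabla\phi,\qquad g'(0)=\mathcal D\phi+\mathcal Lf\cdot\nabla\phi,\qquad g''(0)=\mathcal G\phi,$$
where the operator $\mathcal G$ depends only on $f$.

Under (5), differentiating $\mathcal L\psi=\mathcal Lf=0$ gives $\mathcal L\nabla\psi=-(\nabla\psi)J$ and $\mathcal LJ=-J^2$. Thus
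$$\mathcal L\langle\nabla\psi,J\rangle=\langle\nabla^2\psi,\nabla^2f\rangle-2\langle\nabla\psi,J^2\rangle,$$
so that $\mathcal G=\mathcal A-2\mathcal B$. In all cases,
$$Q[g]=g(0)Q[1]+g'(0)Q[s]+\tfrac12g''(0)Q[s^2]+O(h^4).$$

**The second term.** Taylor's formula gives
$$(G_i)_j=(J^\top\nabla\phi)_j+\sum_{n,l}\partial_{jl}f_n\,\partial_n\phi\,B^l_{c_ih}+\sum_{n,l}J_{nj}\,\partial_{nl}\phi\,B^l_h+O(h).$$
Let $\zeta=O(h^a)$ be a Wiener integral of a deterministic scalar function. Suppose its covariance with $B_{c_ih}$ is $k_1I$ and its covariance with $B_h$ is $k_2I$. If $\Xi=J\zeta+O(h^{a+1/2})$, then
$$\mathbb E[G_i\cdot\Xi]=J\,\mathbb E\Xi\cdot\nabla\phi+k_1\mathcal C\phi+k_2\mathcal B\phi+O(h^{a+1}).\tag{13}$$
Take $\Xi=Q_i[F]$, $\zeta=Q_i[B]$ and $a=3/2$. Then
$$\mathbb E\Xi=f\,Q_i[1]+\mathcal Lf\,Q_i[s]+O(h^3),\qquad k_1=Q_i[\min(s,c_ih)],\qquad k_2=Q_i[s].$$
Time ordering gives $k_1=k_2$. This is its only use in the proof.

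**Conclusion.** We have $Q[s]=\delta h^2+O(h^3)$. By condition 3, $Q[1]=-(\kappa'/\kappa)Q[s]+O(h^3)$. The last three terms of (12) are $O(h^3)$, which settles the case $\delta\ne0$.

If $\delta=0$, define the smooth functions
$$w_0=\lim_{h\to0}\frac{Q[1]}{h^3},\qquad w_1=\lim_{h\to0}\frac{Q[s]}{h^3},\qquad w_2=\lim_{h\to0}\frac{\sum_ib_iQ_i[1]}{h^2}.$$
Use $Q[s^2]=2\alpha h^3+O(h^4)$ and $\sum_ib_iQ_i[s]=\gamma h^2+O(h^3)$ to obtain
$$\mathcal E=\tfrac\nu2\langle JJ^\top,\nabla^2\rangle+\alpha\mathcal G+\gamma(\mathcal B+\mathcal C+J\mathcal Lf\cdot\nabla)+w_0f\cdot\nabla+w_1(\mathcal D+\mathcal Lf\cdot\nabla)+w_2Jf\cdot\nabla.\tag{14}$$
Under (5), this is (9). ∎

### B.3 The global error

We follow Talay and Tubaro [11]. Let $\Phi(t,v)=\mathbb E[\phi(V_{t_*})\mid V_t=v]$, and let $\tilde V_n$ be the numerical path. By telescoping, the global error is the sum of the expected one-step errors from $(t_n,\tilde V_n)$ for the test functions $\Phi(t_{n+1},\cdot)$. It is therefore $O(M^{-p})$, with a constant that depends on $f$ only through its derivative bounds.

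By (11), the one-step pathwise error is $O(h^{3/2})$. The step map is $(1+Ch)$-Lipschitz. Hence $\max_n\|\tilde V_n-V_{t_n}\|_{L^2}\to0$. For a Gaussian or Dirac law $\pi$, the moment bounds of B.1 then turn the sum into a Riemann sum:
$$M^p\big(\mathbb E\phi(\tilde V_M)-\mathbb E\phi(V_{t_*})\big)\longrightarrow\Lambda_\pi(\phi):=\int_{t_0}^{t_*}\omega(t)^p\,\mathbb E[\mathcal E\Phi(t,V_t)]\,dt,\tag{15}$$
where $\omega=\vartheta'\circ\vartheta^{-1}>0$.

## Appendix C. Proof of Theorem 4.1

### C.1 A suitable complex zero

On $\mathbb C^d$, the dot denotes the bilinear product, without conjugation.

**Lemma C.1.** *There are $\zeta,n\in\mathbb C^d$ with $n\cdot n\ne0$, an integer $\ell\ge1$ and $c\neq0$ such that*
$$\varepsilon^{-\ell}Z(\tau_0,\zeta+\varepsilon w)\to c\,(n\cdot w)^\ell\qquad(\varepsilon\downarrow0),$$
*locally uniformly in $w\in\mathbb C^d$.*

*Proof.* The function $Z=Z(\tau_0,\cdot)$ is entire of exponential type. Suppose it has no zero. By Hadamard's theorem, it is the exponential of an affine function on every complex line through $0$. Then $e^{-\tau_0|x|^2/2}\mu(dx)$ has zero variance in every direction, so $\mu$ is a point mass. This is excluded.

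Let $\zeta=x_0+i\xi_0$ minimize the coercive function
$$\psi(x+i\xi)=|\xi|+\tfrac12\sqrt{1+|x|^2}$$
over the zeros of $Z$. Since $Z>0$ on $\mathbb R^d$, we have $\xi_0\ne0$. Thus
$$\psi(\zeta+\varepsilon w)=\psi(\zeta)+\varepsilon\,\mathrm{Re}(n\cdot w)+o(\varepsilon),\qquad n=\frac{x_0}{2\sqrt{1+|x_0|^2}}-i\frac{\xi_0}{|\xi_0|}.$$
Here $\mathrm{Re}(n\cdot n)<\frac14-1$, so $n\cdot n\ne0$.

Let $P$ be the lowest nonzero homogeneous term of $Z$ at $\zeta$, and let $\ell$ be its degree. Then $\varepsilon^{-\ell}Z(\zeta+\varepsilon w)\to P(w)$ locally uniformly. By the minimality of $\zeta$, these functions have no zeros on a given compact subset of $\{\mathrm{Re}(n\cdot w)<0\}$ once $\varepsilon$ is small. By Hurwitz's theorem, $P$ has no zero in that half-space. By homogeneity, it has no zero with $n\cdot w\ne0$. Hence $P=c\,(n\cdot w)^\ell$. ∎

Fix a real unit vector $e$ with $n\cdot e\ne0$, and write $\partial=e\cdot\nabla$.

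### C.2 Weights and exponential test functions

A *differential polynomial* is a polynomial in $y$ and in the derivatives $\partial^\iota u$, $|\iota|\ge1$, with coefficients smooth in $\tau$. Give $\partial^\iota u$ the weight $|\iota|$, give $y$ the weight $0$, and add weights under multiplication. In a differential operator, each derivative of the argument adds $1$ to the weight. The operator $\partial$ raises weights by at most one. By (2), the operator $\mathcal H=\partial_\tau+\frac12\Delta$ raises them by at most two.

Return to the variables $(\tau,y)$, using
$$\nabla_v=q\nabla_y,\qquad f=q\nabla u-q'y,\qquad J=q^2\nabla^2u-qq'I.$$
Then (15) reads $\Lambda_\pi(\phi)=\int\mathbb E[\mathcal P\Phi(\tau,Y_\tau)]\,d\tau$, where $\mathcal P=\omega^pq^{-2}\mathcal E$. Put $\mathsf w=2p+2$. By (9),
$$\mathcal P=\chi(\tau)\,\mathcal P_{\rm top}+(\text{terms of weight at most }\mathsf w-2),\qquad\chi>0.$$
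Here $\mathcal P_{\rm top}$ is $\delta\mathcal D$ if $p=1$ and $\alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C$ if $p=2$, formed with the drift $\nabla u$. It has weight $\mathsf w$.

Let $j_0\in\{1,2,3\}$ be the highest order of an operator that has a nonzero coefficient in $\mathcal P_{\rm top}$. It exists because $\delta\ne0$ when $p=1$, and $2\alpha+\beta-\gamma>0$ when $p=2$. According as this operator is $\mathcal D$, $\mathcal A$, $\mathcal B$ or $\mathcal C$, set
$$\Pi=\partial^2u,\qquad\partial^3u,\qquad\sum_j(\partial_j\partial u)^2,\qquad\text{or}\qquad\tfrac12\partial\sum_{j,l}(\partial_{jl}u)^2.\tag{16}$$
The weight of $\Pi$ is $\mathsf w-j_0$.

For $r\in\mathbb R$, define
$$\Phi_r(\tau,y)=\frac{\exp\big(r\,e\cdot y-\frac12r^2(\tau-\tau_0)\big)}{Z(\tau,y)},\qquad\phi_r=\Phi_r(\tau_*,\cdot).$$
The derivatives of $u$ are bounded, so $\phi_r$ is a test function. By (3), $\Phi_r(\tau,y)=\mathbb E[\phi_r(Y_{\tau_*})\mid Y_\tau=y]$. Since $\nabla\Phi_r=(re-\nabla u)\Phi_r$, we can write
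$$\mathcal P\Phi_r=\Phi_r\sum_{j=0}^3r^jS_j.$$
The differential polynomials $S_j$ have the following properties.

- Each $S_j$, with all its derivatives, grows at most linearly in $y$.
- For $j>j_0$, the weight of $S_j$ is at most $\mathsf w-j-2$.
- $S_{j_0}$ is a nonzero constant times $\chi\Pi$, plus terms of weight at most $\mathsf w-j_0-2$.

Put $s=\tau-\tau_0$ and $L=\tau_*-\tau_0$, and define
$$T[g](z,r)=\int_0^L\mathbb E\,g(\tau_0+s,\;z+rse+W_s)\,ds.$$
By (3), weighting the law of $Y_\tau$ by $\Phi_r$ turns it into the law of $z+rse+W_s$. Hence, for the start $Y_{\tau_0}=z$,
$$\Lambda_z(\phi_r)=\Phi_r(\tau_0,z)\,\mathcal I(z,r),\qquad\mathcal I=\sum_{j=0}^3r^j\,T[S_j].\tag{17}$$

### C.3 Global cancellation forces a local identity

**Lemma C.2.** *If $\mathcal I$ vanishes identically, then at time $\tau_0$ the function $\partial^4\Pi$ coincides on $\mathbb R^d$ with a differential polynomial of weight at most $\mathsf w-j_0+2$.*

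*Proof.* Let $\mathcal K=L\,e\cdot\nabla_z-\partial_r$. Then $\mathcal K\,T[g]=T[(L-s)\partial g]$. Applying $\mathcal K$ five times gives
$$0=\sum_{0\le i\le j\le3}C_{ij}\,r^{j-i}\,T\big[(L-s)^{5-i}\partial^{5-i}S_j\big],\qquad C_{0j}=1.\tag{18}$$

If $g$ vanishes at $s=L$, Itô's formula gives
$$r\,T[\partial g]=-g(\tau_0,z)-T[\mathcal Hg].$$
The factor $(L-s)^k$ allows $k$ successive applications of this identity. Since $\mathcal H$ commutes with $\partial$,
$$T[(L-s)^k\partial^kS]=\sum_{l=0}^{k-1}(-r)^{-l-1}\,\mathcal H^l\big[(L-s)^k\partial^{k-l-1}S\big](\tau_0,z)+(-r)^{-k}\,T\big[\mathcal H^k((L-s)^kS)\big].$$

Insert this in (18) with $k=5-i$. Fix $z$ and let $r\to\infty$. By linear growth, the last $T$ is $O(r)$. Each remainder therefore contributes $O(r^{j-i}\,r^{i-5}\,r)=O(r^{-1})$. What is left is a Laurent polynomial in $r$ that tends to zero. Since $j_0\ge1$, its coefficient of $r^{j_0-1}$ vanishes.

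This coefficient collects the terms with $j-i-l=j_0$. The term with $j=j_0$ is $-L^5\partial^4S_{j_0}(\tau_0,z)$. Every other term has $j>j_0$, and its weight is at most
$$(\mathsf w-j-2)+(4-i-l)+2l=\mathsf w-j_0+2-2i.$$
The description of $S_{j_0}$ now gives the claim. ∎

### C.4 End of the proof

Suppose that $\mathcal I\equiv0$. Multiplying the identity of Lemma C.2 by a power of $Z$ makes both sides entire. The identity therefore holds at every complex point where $Z(\tau_0,\cdot)\ne0$.

Fix $w$ with $n\cdot w\ne0$. By Lemma C.1,
$$\varepsilon^{|\iota|}\,\partial^\iota u(\tau_0,\zeta+\varepsilon w)\longrightarrow\ell\,\partial^\iota_w\log(n\cdot w).$$
Evaluate the identity at $\zeta+\varepsilon w$ and multiply it by $\varepsilon^{\mathsf w-j_0+4}$. The side of lower weight tends to zero. In the four cases of (16), the other side tends to $(e\cdot\nabla_w)^4$ applied to
$$-\frac{\ell(n\cdot e)^2}{(n\cdot w)^2},\qquad\frac{2\ell(n\cdot e)^3}{(n\cdot w)^3},\qquad\frac{\ell^2(n\cdot e)^2(n\cdot n)}{(n\cdot w)^4},\qquad-\frac{2\ell^2(n\cdot e)(n\cdot n)^2}{(n\cdot w)^5}.$$
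All four limits are nonzero, which is a contradiction. So there is an $r$ with $\mathcal I(\cdot,r)\not\equiv0$.

Let $\mu$ be supported in the ball of radius $R$. In the tube $|\mathrm{Im}\,y|<1/R$ we have
$$\mathrm{Re}\,Z(\tau,y)\ge\cos(1)\,Z(\tau,\mathrm{Re}\,y).$$
The derivatives of $u$ are thus holomorphic and bounded there. By (17), $z\mapsto\Lambda_z(\phi_r)$ is a nonzero real-analytic function of at most exponential growth. Its convolution with a Gaussian is real-analytic too, and it is nonzero by uniqueness of the Laplace transform. A nonzero real-analytic function vanishes only on a null set. Hence $\Lambda_\pi(\phi_r)\ne0$ for $\pi=\mathcal N(\eta,\varsigma^2I)$ and almost every $\eta$.

Fix such an $\eta$. Multiply $\phi_r$ by smooth cutoffs that increase to $1$ and have uniformly bounded derivatives. The spatial derivatives of $\Phi$ are expectations of derivatives of $\phi$ times bounded derivatives of the flow. Dominated convergence therefore applies in (15), and it gives a $\phi\in C_c^\infty$ with $\Lambda_\pi(\phi)\ne0$. Then
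$$\liminf_{M\to\infty}M^p\,\mathrm{err}_M(\pi)\ge\frac{|\Lambda_\pi(\phi)|}{2\|\phi\|_\infty}>0.\qquad∎$$

## Appendix D. Proof of Theorem 4.2

Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ with probability $2/3$, independently of $W$. Its moments $\mu_l$ satisfy $\mu_1=0$, $\mu_2=\frac12$ and $\mu_3=\frac14$. We take the data $\varepsilon\xi$. The denoiser is
$$m(\tau,y)=\varepsilon\,m_\xi(\varepsilon^2\tau,\varepsilon y),$$
where $m_\xi$ is the denoiser of $\xi$. For $j=1,2,3$, put
$$E_j(\varepsilon)=\mathbb EY_*^j-\mathbb E(\varepsilon\xi+W_1)^j.$$

### D.1 An exact identity for the whole run

Define polynomials $P_l$ by $e^{xy-\tau x^2/2}=\sum_lx^lP_l(\tau,y)/l!$. Thus $P_1=y$, $P_2=y^2-\tau$ and $P_1P_2=P_3+2\tau P_1$. The processes $P_l(\tau,W_\tau)$ are orthogonal martingales with variances $l!\,\tau^l$ for $l\ge1$. Expanding $\partial_yZ/Z$ gives
$$m=\varepsilon^2\mu_2P_1+\varepsilon^3\frac{\mu_3}2P_2+\varepsilon^4\Big(\frac{\mu_4}6P_3-\frac{\mu_2^2}2P_1P_2\Big)+\varepsilon^5\Big(\frac{\mu_5}{24}P_4-\mu_2\mu_3\Big(\frac{P_1P_3}6+\frac{P_2^2}4\Big)\Big)+\cdots$$
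Let $m_{l,i}$ be the coefficient of $\varepsilon^l$ evaluated at $(\tau_i,W_{\tau_i})$. Substitution in (10) gives $Y_*=W_1+\sum_{l\ge2}\varepsilon^ly_l$, with
$$y_2=\sum_ib_im_{2,i},\qquad y_3=\sum_ib_im_{3,i},\qquad y_4=\sum_ib_i\Big(m_{4,i}+\mu_2\sum_ja_{ij}m_{2,j}\Big),$$
$$y_5=\sum_ib_i\Big(m_{5,i}+\mu_2\sum_ja_{ij}m_{3,j}+\mu_3W_{\tau_i}\sum_ja_{ij}m_{2,j}\Big).$$

Let $E_{j,l}$ be the expected coefficient of $\varepsilon^l$ in $Y_*^j-(\varepsilon\xi+W_1)^j$. We evaluate $2\mathbb E[W_1y_2]$, $3\mathbb E[W_1^2y_3]$, $\mathbb E[y_2^2+2W_1y_4]$ and $\mathbb E[y_5]$ to obtain
$$E_{2,2}=\mathbb E\Big[\sum_ib_i\tau_i-\tfrac12\Big],\qquad E_{3,3}=\tfrac34\,\mathbb E\Big[\sum_ib_i\tau_i^2-\tfrac13\Big],$$
$$E_{2,4}=\tfrac14\,\mathbb E\Big[\sum_{i,j}b_ib_j\min(\tau_i,\tau_j)+2\sum_{i,j}b_ia_{ij}\tau_j-2\sum_ib_i\tau_i^2\Big],$$
$$E_{1,5}=\tfrac18\,\mathbb E\Big[\sum_{i,j}b_ia_{ij}\tau_j-\tfrac12\sum_ib_i\tau_i^2\Big].$$
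The last line uses $\tau_j\le\tau_i$ for $j<i$. Let $\nu$ be (7) with the nodes $\tau_i$. By (8),
$$4E_{2,4}-16E_{1,5}+\tfrac83E_{3,3}-2E_{2,2}=\mathbb E\nu\ge\frac1{48N^2}.\tag{19}$$

### D.2 From Taylor coefficients to errors

Below, $C$ denotes absolute constants. Put $\Gamma=K+\log N$. Choose $c_0\in(0,1]$ such that $m_\xi$ is holomorphic and bounded by $1$ near the complex polydisc $|\tau|,|y|\le c_0$. For a constant $A\ge3$, set
$$\Omega=\Big\{\sup_{[0,1]}|W|\le A\sqrt\Gamma\Big\},\qquad\rho=\frac{c_0}{2A\sqrt\Gamma}.$$
Then $\mathbb P(\Omega^c)\le2e^{-A^2\Gamma/2}$.

On $\Omega$, for complex $|\varepsilon|\le\rho$, induction in (10) gives
$$|\varepsilon Y_i|\le\rho A\sqrt\Gamma+K\rho^2\le c_0.$$
So $Y_*$ is holomorphic in $\varepsilon$, and $|Y_*|\le2A\sqrt\Gamma$. Consequently
$$g_j(\varepsilon)=\mathbb E[Y_*^j;\Omega]-\mathbb E(\varepsilon\xi+W_1)^j$$
is holomorphic on this disc and bounded by $CA^3\Gamma^{3/2}$.

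For real $|\varepsilon|\le\rho$, we always have $|Y_*|\le|W_1|+\sqrt\Gamma$. Also, the Taylor coefficients of $Y_*^j$ up to order five are bounded by $CK^2(1+\sup|W|)^C$. By Cauchy–Schwarz, $g_j$ differs from $E_j$ on $[-\rho,\rho]$ by at most $C\Gamma^2e^{-A^2\Gamma/4}$. Its coefficients up to order five differ from the $E_{j,l}$ by at most the same amount.

Truncate the Taylor series of $g_j$ at degree $D=\lceil A^2\Gamma\rceil$. On $[-\rho/2,\rho/2]$, the truncation error is at most $CA^3\Gamma^{3/2}2^{-D}$. For a polynomial $P$ of degree at most $D$, Bernstein's inequality on nested intervals gives
$$|P^{(l)}(0)|\le C(D/\rho)^l\sup_{[-\rho/2,\rho/2]}|P|,\qquad l\le5.$$
Let $\Delta=\max_j\max_{[-\rho,\rho]}|E_j|$. With (19), we obtain
$$\frac1{48N^2}\le C\,(A^3\Gamma^{3/2})^5\big(\Delta+A^3\Gamma^2e^{-A^2\Gamma/4}\big).$$
Choose the absolute constant $A$ so large that the exponential term contributes at most $e^{-2\Gamma}/96\le1/(96N^2)$ for all $\Gamma\ge1$. Then
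$$\Delta\ge cN^{-2}\Gamma^{-15/2}.$$
The maximizing $\varepsilon$ is nonzero, since $E_j(0)=0$. This proves the moment bound.

For this $\varepsilon$, both $Y_*$ and $\varepsilon\xi+W_1$ are bounded in absolute value by $|W_1|+\sqrt\Gamma$. Clipping them at $\pm(A'+1)\sqrt\Gamma$ gives
$$\Delta\le C(A'+1)^3\,\Gamma^{3/2}\,\mathrm{TV}+C\,\Gamma^{3/2}e^{-A'^2\Gamma/4}.$$
A large absolute constant $A'$ makes the last term at most $\Delta/2$. Hence $\mathrm{TV}\ge cN^{-2}\Gamma^{-9}$. ∎

## Appendix E. Convergence Proofs

### E.1 From smooth test functions to total variation

**Lemma E.1.** *Consider one of the schemes in Theorem 4.3 or Proposition 5.1, with regular $f$ and nondegenerate Gaussian $\pi$. Suppose that $e_h=O(h^{p+1/2})$ for every $\phi\in C_c^\infty$, where $p$ is a positive integer. Then $\mathrm{err}_M(\pi)=O(M^{-p})$.*

*Proof.* Let $\Theta_t$ be the flow of (4). The density of $V_t$ is
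$$\pi_t(v)=\mathbb E\big[\pi(\Theta_t^{-1}v)\det\nabla\Theta_t^{-1}(v)\big].$$
By B.1, it is a Schwartz function uniformly in $t$. By the Fokker–Planck equation, so are its time derivatives.

Write a step from time $t$ as $V^+=\Psi(\varepsilon,v,z)$, where $\varepsilon=\sqrt h$ and $z$ is standard Gaussian. In these schemes the noise subintervals have lengths $h/2+O(h^2)$ or $h/3+O(h^2)$, smooth in $h$. Thus $\Psi$ is smooth through $\varepsilon=0$, its derivatives grow polynomially in $(v,z)$, and $\Psi(-\varepsilon,v,-z)=\Psi(\varepsilon,v,z)$. Moreover $\|\nabla_v\Psi-I\|\le Ch$.

It follows that
$$R(\varepsilon)=\mathbb E\int\phi(\Psi)\,\pi_t\,dv-\int\phi\,\pi_{t+\varepsilon^2}\,dv$$
is smooth and even. For small $h$,
$$\partial_\varepsilon[\phi(\Psi)]=\nabla_v[\phi(\Psi)]\cdot(\nabla_v\Psi)^{-1}\partial_\varepsilon\Psi.$$
Integrating by parts in $v$ after each differentiation gives $|R^{(j)}|\le C_j\|\phi\|_\infty$, uniformly in $t$.

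By hypothesis, the derivatives of $R$ at $0$ vanish up to order $2p$. By evenness, the derivative of order $2p+1$ vanishes too. Taylor's theorem gives $|R|\le C\|\phi\|_\infty h^{p+1}$. So one step from $\pi_t$ lands within $Ch^{p+1}$ of $\pi_{t+h}$ in total variation. Markov kernels contract this distance, and summing over the steps proves the lemma. ∎

### E.2 Proof of Theorem 4.3

SEEDS-2 and SEEDS-3 have $\delta=0$, so Proposition 3.2 and Lemma E.1 give order two.

For SEEDS-3, Heun's tableau has $\alpha=\gamma=0$ and $\nu=1/24$. On $[0,h]$, any fixed smooth function $g$ is a combination of $\kappa$, $\kappa\lambda$ and $s^2$ with bounded coefficients, up to $O(h^3)$. Since $Q[s^2]=O(h^4)$, we get $Q[g]=O(h^4)$ and $Q_3[g]=O(h^3)$. Together with $Q_1=0$ and $b_2=0$, this gives $w_0=w_1=w_2=0$. By (14), the local error of SEEDS-3 is
$$\tfrac1{48}h^3\langle JJ^\top,\nabla^2\phi\rangle+O(h^{7/2}).$$

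Algorithm 1 adds $\zeta=\sqrt{c_2h}\,(z'-z^1)$ to $U_2$. This changes $f_2$ by $\Xi=J\zeta+O(h)$. Because
$$(8+\sqrt{62})^2+(8-\sqrt{62})^2+4=256,$$
the vector $z'$ is standard Gaussian, and so $\mathbb E\Xi=0$ exactly. Since $b_2=0$, the output changes by
$$h^2b_3a_{32}\,\nabla f(t+c_3h,U_3)\,\Xi+O(h^4).$$
The change in $\mathbb E\phi(V^+)$ is therefore $h^2b_3a_{32}\,\mathbb E[G_3\cdot\Xi]+O(h^4)$.

We apply (13) with $a=1/2$. The three noise subintervals have lengths $h/3+O(h^2)$. The first two coefficients of $z'$ sum to $1$, and the third is $-1/8$. Hence
$$k_1=O(h^2),\qquad k_2=-h/24+O(h^2).$$
Since $b_3a_{32}=\frac12+O(h)$, the local error of Algorithm 1 is
$$\tfrac1{48}h^3\langle JJ^\top-J^2,\nabla^2\phi\rangle+O(h^{7/2}).$$
Lemma E.1 gives order two in general, and order three when $J=J^\top$. ∎

### E.3 Proof of Proposition 5.1

Both schemes have constant coefficients, $\kappa=1$ and $\delta=0$. Thus $w_0=w_1=w_2=0$.

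For Gaussian data, $f$ is affine in $v$, so $\mathcal A=\mathcal C=0$. The midpoint rule has $\nu=\frac1{12}$, $\alpha=-\frac1{24}$ and $\gamma=-\frac18$. Hence $\beta=0$ and $\mathcal E=0$.

For the second scheme, the proof in B.2 applies, except that $k_1$ and $k_2$ may differ. The coefficient of $\mathcal C$ in (9) becomes
$$\tilde\gamma=\sum_ib_i\Big(\sum_ja_{ij}\min(c_i,c_j)-\tfrac12c_i^2\Big),$$
while $\beta=\nu/2-2\alpha+\gamma$ is unchanged. Here $\alpha=0$ and $\nu=\frac1{24}$, and
$$\tilde\gamma=\tfrac34\big(\tfrac5{18}-\tfrac1{18}-\tfrac29\big)=0,\qquad\gamma=\tfrac34\big(\tfrac5{18}-\tfrac1{12}-\tfrac29\big)=-\tfrac1{48}.$$
Again $\beta=0$ and $\mathcal E=0$. In both cases, Lemma E.1 with $p=3$ completes the proof. ∎
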